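# Nearest-neighbor functions of the Fermi-sphere point process, uniformly in the dimension and the radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of a spherical cavity of radius $r$ in the ground state of free fermions in $\mathbb R^d$ has been studied in two limits, large $r$ and large $d$, which do not commute. We prove a single formula that covers both limits and every regime between them. For $d\ge2$ and unit density, it gives the conditional nearest-neighbor functions and the logarithms of the void and particle exclusion probabilities with relative error $O((\ln T)^3/T)$. Here $T=d+(Kr)^{2/3}$, $K$ is the Fermi radius, and the implied constant is absolute. The formula involves one universal function, a Laplace transform of the logarithm of the Tracy–Widom distribution. In high dimensions, the logarithm of the void probability is asymptotically Poissonian for $r=o(d)$, far beyond the effective hard-core diameter $D\asymp\sqrt d$. The crossover to growth like $r^{d+1}$ takes place at $r\asymp d$. We also show that, as $d\to\infty$ with $r/D$ fixed, the ratio of the void probability itself to its Poisson value tends to one below the threshold $r/D=1.198\ldots$ and to zero above it.

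*Keywords:* Point processes, Fermions, Hole probabilities, High dimensions, Painlevé equations

## 1. Introduction

Free spin-polarized fermions in their ground state form a determinantal point process in every dimension. On the line it is the sine process of random matrix theory. Torquato, Scardicchio and Zachary [1] called its $d$-dimensional version the Fermi-sphere point process. They examined its nearest-neighbor functions in high dimensions and, separately, at large radii. The aim of this paper is to determine these functions with no assumption on how the radius compares with the dimension.

We work at unit density. Let $E_V(r)$ be the probability that a given ball of radius $r$ is empty. Let $E_P(r)$ be the probability that such a ball, centered at a point of the process, contains no other point. Denote the corresponding mean numbers of points by $v_1(r)$ and $Z(r)$. The basic bounds of [1] are
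$$E_V(r)\le e^{-v_1(r)},\qquad E_P(r)\le e^{-Z(r)}.\tag{1}$$
They were used there to show that, for large $d$, both probabilities drop from one to zero near the radius $D\sim\sqrt{d/(2\pi e)}$ at which $v_1(D)=1$. Baccelli and O'Reilly [2] later studied the range of repulsion of determinantal processes on the same scale $\sqrt d$.

For fixed $d$, it was predicted in [1, 3] from numerical evidence that the conditional functions $G_V$ and $G_P$ (defined in Section 2) grow linearly with a common slope. The exclusion probabilities then decay like $\exp[-\kappa(d)r^{d+1}]$. Gouraud, Le Doussal and Schehr [4] factorized $E_V$ over angular momenta. On replacing the resulting sum by an integral, they found
$$-\ln E_V(r)\sim\frac{2(Kr)^{d+1}}{(d+1)\,(d+1)!}\qquad(r\to\infty,\ d\text{ fixed}),\tag{2}$$
where $K$ is the Fermi radius. A positive-temperature version, again at fixed $d$, appears in [5].

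The right side of (2) is smaller than $v_1(r)$ until $r$ is of order $d$. By (1), it therefore cannot hold uniformly in the dimension. To our knowledge, the law that replaces it has not been identified before.

To state this law, let $y$ be the Hastings–McLeod solution [6] of
$$y''=xy+2y^3,\qquad y(x)\sim\operatorname{Ai}(x)\quad(x\to+\infty).$$
For $s>0$, define the *crossover function*
$$\Psi(s)=2\sqrt{\pi a_s}\;e^{-a_s^3/12}\int_{-\infty}^{\infty}e^{a_sx}\,y(x)^2\,dx,\qquad a_s=(\pi/s^2)^{1/3}.\tag{3}$$
The GUE Tracy–Widom distribution $F_2$ satisfies $(\ln F_2)''=-y^2$ [7], so the integral also equals $-a_s^2\int e^{a_sx}\ln F_2(x)\,dx$. The function $\Psi$ increases strictly from $\Psi(0+)=1$, and $\Psi(s)\sim s$ as $s\to\infty$. Put
$$\sigma_d=\frac{K}{d+1}\,\frac{\sqrt\pi\,\Gamma(d/2)}{\Gamma[(d+1)/2]},\qquad T=d+(Kr)^{2/3},\qquad \varepsilon=\frac{(\ln T)^3}{T}.\tag{4}$$

Our main result is the following, where $g_2$ is the pair correlation function. *For all $d\ge2$ and all $r>0$, with absolute implied constants,*
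$$G_V(r)=\Psi(\sigma_dr)\,e^{O(\varepsilon)},\qquad G_P(r)=g_2(r)\,\Psi(\sigma_dr)\,e^{O(\varepsilon)},\tag{5}$$
$$-\ln E_V(r)=\frac{d}{d+1}\,v_1(r)\,\Psi(\sigma_dr)\,e^{O(\varepsilon)},\qquad -\ln E_P(r)=\frac{d}{d+1}\,Z(r)\,\Psi(\sigma_dr)\,e^{O(\varepsilon)}.\tag{6}$$

The error tends to zero as $d\to\infty$ uniformly in $r$, and as $Kr\to\infty$ uniformly in $d$. At fixed $d$ we recover (2) and the linear growth predicted in [1]. Since $\sigma_d\sim2\pi/(\sqrt e\,d)$, there are absolute constants $c,C>0$ such that
$$c\,v_1(r)\Big(1+\frac rd\Big)\le-\ln E_V(r)\le C\,v_1(r)\Big(1+\frac rd\Big)\qquad(d\ge2,\ r>0).\tag{7}$$
For fixed $t>0$ we obtain the crossover law
$$\lim_{d\to\infty}G_V(td)=\lim_{d\to\infty}\frac{-\ln E_V(td)}{v_1(td)}=\Psi\Big(\frac{2\pi t}{\sqrt e}\Big).\tag{8}$$

Our second result measures the exponentially small relative correction on the scale $D$. *Fix $0<b<e/2$, and let $\tau\in(0,1)$ be the unique solution of $b=e(1+\tau^2)\sqrt{1-\tau^2}/(4\tau)$. Then, at $r=bD$,*
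$$\lim_{d\to\infty}\frac{\ln[-\ln E_V-v_1]}{d}=\lim_{d\to\infty}\frac{\ln[-\ln E_P-Z]}{d}=1+\tau^2-\ln\frac{4\tau}{1-\tau^2}.\tag{9}$$
*The right side vanishes at a single value $b_*=1.198\ldots$. As $d\to\infty$, the ratio of each probability in (1) to its upper bound tends to one for fixed $b<b_*$, and to zero for every fixed $b>b_*$.*

The proofs start from the factorization of [4] and the Bessel-kernel quantities of Tracy and Widom [8]. These quantities obey the discrete Painlevé II equation in the order of the Bessel function. For integer orders this is known [9, 10]. Odd dimensions require half-integer orders, so we derive the equation for all positive orders. The local limit to the continuous Painlevé II equation underlies [11, 12], and boundary value problems for the discrete equation are treated in [13, 14]. We need a relative error bound from the lowest order through the transition region. We obtain it by comparing ratios of positive solutions, an idea familiar from semilinear elliptic equations [15].

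Section 2 collects definitions and facts about $y$ and $\Psi$. Section 3 derives an exact series for $G_V$, whose terms are approximated in Section 4. Section 5 proves (5), (6) and (9), and Section 6 contains concluding remarks. The properties of $\Psi$ are proved in Appendix A.

## 2. Background on the Fermi-Sphere Point Process

### 2.1. Definitions

Throughout, $d\ge2$. The constants $c,C>0$ and those implied by $O(\cdot)$ and $\asymp$ are absolute. We write $x_\pm=\max(\pm x,0)$.

The Fermi-sphere point process is the determinantal process whose kernel $H(\mathbf x-\mathbf x')$ projects onto wave vectors of modulus at most $K=2\sqrt\pi\,\Gamma(1+d/2)^{1/d}$. Set $z=Kr$. Then [1]
$$v\equiv v_1(r)=\frac{(z/2)^d}{\Gamma(1+d/2)^2},\qquad g_2=1-H^2=1-\frac{J_{d/2}(z)^2}{v},\qquad Z=\int_0^r g_2\,dv_1.\tag{10}$$
Since $\int H^2=1$, we have $0\le v-Z\le1$.

The probability $E_V$ is the Fredholm determinant $\det(1-H)$ on the ball of radius $r$. The probability $E_P$ is the same determinant for the reduced Palm kernel $H(\mathbf x-\mathbf x')-H(\mathbf x)H(\mathbf x')$ [16]. The conditional nearest-neighbor functions are defined by
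$$-\ln E_V(r)=\int_0^rG_V\,dv_1,\qquad-\ln E_P(r)=\int_0^rG_P\,dv_1.\tag{11}$$

We will use the scaling variables
$$h=(2/z)^{1/3},\qquad a=dh^2/2,\qquad s=\sigma_dr=\frac{2z^{d+1}}{d\,(d+1)!\,v}.$$
The last equality is the duplication formula for $\Gamma$. Stirling's formula and the definitions give
$$\ln\frac{a_s}{a}=O(1/d),\qquad\frac dz=ah,\qquad Th^2=2a+2^{2/3},\qquad\frac{\min(a,1)}d\asymp\frac1T.\tag{12}$$

### 2.2. The Crossover Function

The Hastings–McLeod solution is positive and decreasing [6]. It satisfies [17]
$$y(x)=\sqrt{-x/2}\,\big[1+O(|x|^{-3})\big]\qquad(x\to-\infty).\tag{13}$$
The differential equation then gives $y''=O(|x|^{-3/2})$ at $-\infty$, and $y'$ is bounded. At $+\infty$ it gives $y'\sim\operatorname{Ai}'$. Using also $y''''=2y'+12y\,y'^2+(x+6y^2)y''$, we obtain on all of $\mathbb R$
$$y|y''|\le C,\qquad|y^{(k)}|\le C(1+x_+)^{k/2}\,y\quad(k=1,2,4).\tag{14}$$

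Put $R(x)=y(x)^2-x_-/2$. Then $|R|\le C(1+|x|)^{-2}$. On $x<0$ the derivative $R''$ is bounded, and hence so is $R'$. For $a>0$ define
$$\phi(a)=2a^2e^{-a^3/12}\int e^{ax}y^2\,dx=e^{-a^3/12}\Big[1+2a^2\int e^{ax}R\,dx\Big],\tag{15}$$
so that $\Psi(s)=s\,\phi(a_s)$. Appendix A shows that $\Psi$ is strictly increasing, that $\phi(0+)=1$, and that
$$\phi(a)\asymp1+a^{3/2},\qquad\Big|\frac{a\phi'(a)}{\phi(a)}\Big|\le C\min(a,1),\qquad0<\Psi(s)-1\le Ce^{-a_s^3/20}\ \ (a_s\ge1).\tag{16}$$
In particular, $\Psi(s)\asymp1+s$.

## 3. Exact Representations

### 3.1. Angular Decomposition

For $\nu>-1$, the Hankel transform
$$(\mathcal H_\nu f)(t)=z\int_0^\infty J_\nu(ztk)f(k)\,k\,dk$$
is a self-adjoint unitary operator on $L^2((0,\infty),t\,dt)$. Let $A_\nu$ be its compression to $(0,1)$. This operator is Hilbert–Schmidt. Its norm is less than one, because the transform of a compactly supported function is analytic on $(0,\infty)$. Set
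$$L_\nu(z)=-\ln\det(1-A_\nu^2).$$
After rescaling, $A_\nu^2$ acts on $L^2((0,z),t\,dt)$ with the $z$-independent Bessel kernel
$$\mathcal K_\nu(t,t')=\int_0^1J_\nu(tk)J_\nu(t'k)\,k\,dk.$$

Let $n=d/2-1$, and let $M_d(\ell)$ be the dimension of the space of spherical harmonics of degree $\ell$ in $\mathbb R^d$. On that sector the Fourier transform is, up to a phase, the Hankel transform of order $n+\ell$. Therefore, as in [4],
$$-\ln E_V=\sum_{\ell\ge0}M_d(\ell)L_{n+\ell},\qquad v=\sum_{\ell\ge0}M_d(\ell)\operatorname{tr}A_{n+\ell}^2.\tag{17}$$

The Palm kernel removes the radial unit vector $H$, so it changes only the sector $\ell=0$. The Bessel recurrences give
$$\mathcal K_n(t,t')-2(n+1)\frac{J_{n+1}(t)J_{n+1}(t')}{tt'}=\mathcal K_{n+2}(t,t'),$$
and the subtracted term is the projection onto that vector (cf. [18]). Hence *$-\ln E_P$ and $Z$ are given by (17), with the order $n$ replaced by $n+2$ in the single term $\ell=0$.*

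We will need the partial sums of the multiplicities. With $\mu_m=m+(d-1)/2$, they are
$$w_m\equiv\sum_{\ell\le m}M_d(\ell)=M_{d+1}(m)=\frac{2\mu_m^{d-1}}{(d-1)!}\,\omega_d(\mu_m),\qquad\omega_d(\mu)=\prod_j\Big(1+\frac j\mu\Big).\tag{18}$$
Here $j$ runs in unit steps over the $d-2$ values from $-(d-3)/2$ to $(d-3)/2$. Pairing $j$ with $-j$ gives
$$\ln\omega_d(\mu)\le-\frac{(d-1)(d-2)(d-3)}{24\mu^2}\qquad(\mu\ge\mu_0).\tag{19}$$
For $\mu\ge d$, the two sides differ by $O(d^5/\mu^4)$.

### 3.2. A Recurrence in the Order

Let $j_\nu(t)=J_\nu(zt)$. Let $(u_\nu,\tilde u_\nu)$ be the unique square-integrable solution of
$$u_\nu=A_\nu\tilde u_\nu+j_\nu,\qquad\tilde u_\nu=A_\nu u_\nu.\tag{20}$$
Both functions are $t^\nu$ times an even entire function. Their endpoint values are
$$q_\nu\equiv u_\nu(1)=J_\nu(z)+z\langle j_\nu,A_\nu(1-A_\nu^2)^{-1}j_\nu\rangle,\qquad p_\nu\equiv\tilde u_\nu(1)=z\langle j_\nu,(1-A_\nu^2)^{-1}j_\nu\rangle.\tag{21}$$
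The last inner product is the resolvent kernel of $\mathcal K_\nu$ at $(z,z)$. Differentiating the determinant and the trace with respect to the endpoint therefore gives
$$\frac{dL_\nu}{dz}=p_\nu,\qquad\frac{d}{dz}\operatorname{tr}A_\nu^2=z\|j_\nu\|^2\equiv p_\nu^0.\tag{22}$$

We claim that
$$p_\nu-p_{\nu+1}=q_\nu q_{\nu+1}\qquad(\nu>-1),\tag{23}$$
$$(1-q_\nu^2)(q_{\nu+1}+q_{\nu-1})=\frac{2\nu}{z}\,q_\nu\qquad(\nu>0).\tag{24}$$
To prove this, put $\mathcal D_\pm f=z^{-1}(\nu f/t\mp f')$, where the lower sign is used only for $\nu>0$. Let $f$ be $t^\nu$ times an even entire function. The Bessel recurrences and one integration by parts give
$$\mathcal D_\pm j_\nu=j_{\nu\pm1},\qquad\mathcal D_\pm A_\nu f=A_{\nu\pm1}(tf),\qquad A_{\nu\pm1}\mathcal D_\pm f=tA_\nu f\mp f(1)j_{\nu\pm1}.$$
The boundary terms at the origin vanish, being $O(t^{2\nu+2})$ and $O(t^{2\nu})$ respectively. Hence $U=\mathcal D_\pm u_\nu$ and $V=t\tilde u_\nu$ satisfy
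$$U=A_{\nu\pm1}V+j_{\nu\pm1},\qquad V=A_{\nu\pm1}U\pm q_\nu j_{\nu\pm1}.$$
This system has a unique square-integrable solution. By (20), it is
$$U=u_{\nu\pm1}\pm q_\nu\tilde u_{\nu\pm1},\qquad V=\tilde u_{\nu\pm1}\pm q_\nu u_{\nu\pm1}.$$
At $t=1$, the equation for $V$ is (23). Adding the two equations for $U$ at $t=1$ gives
$$\frac{2\nu}zq_\nu=q_{\nu+1}+q_{\nu-1}+q_\nu(p_{\nu+1}-p_{\nu-1}),$$
and (24) follows from (23).

### 3.3. Rigorous Bounds

Suppose first that $\nu\ge z$. Then $J_\nu$ is positive and increasing on $(0,z]$. So $A_\nu$ has a positive kernel, $\|A_\nu\|_{\rm HS}\le zJ_\nu(z)/2$, and $\|j_\nu\|^2\le J_\nu(z)^2/2$. The Neumann series in (21) gives
$$1\le\frac{q_\nu}{J_\nu(z)}\le1+[zJ_\nu(z)]^2\qquad(\nu\ge z,\ zJ_\nu(z)\le1).\tag{25}$$
We combine this with Kapteyn's inequality for real orders [19, Eq. 10.14.5], which can be written as
$$J_\nu(z)\le\exp\Big[-\int_z^\nu\operatorname{arccosh}(t/z)\,dt\Big]\qquad(\nu\ge z).\tag{26}$$

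Next we show that, for every $z>0$,
$$q_\nu>0\quad(\nu>-1),\qquad q_\nu<1\quad(\nu>0),\qquad q_0\le1.\tag{27}$$
For $\nu>0$, equation (24) excludes $q_\nu=\pm1$, and (25) gives $|q_\nu|<1$ for small $z$. By continuity in $z$, we always have $|q_\nu|<1$. Continuity in $\nu$ then gives $|q_0|\le1$.

For positivity, (21) and the unitarity of $\mathcal H_\nu$ yield
$$zp_\nu=\max\frac{|F(1)|^2}{\int_1^\infty|F|^2\,t\,dt}.$$
The maximum is over $F=\mathcal H_\nu f$ with $f\ne0$ supported in $[0,1]$, and it is attained at $f=u_\nu$. Let $F$ be the maximizer of order $\nu+1$. The identity $(t^{\nu+1}J_{\nu+1})'=t^{\nu+1}J_\nu$ shows that $F/t=\mathcal H_\nu f$, where
$$f(t)=zt^\nu\int_t^1k^{-\nu}u_{\nu+1}(k)\,dk=O(t^\nu)\qquad(0<t<1).$$
Thus $F/t$ is admissible at order $\nu$. It has the same value at $1$ as $F$ and a strictly smaller denominator, so $p_\nu>p_{\nu+1}$. By (23), $q_\nu q_{\nu+1}>0$. Since $q_\nu>0$ for large $\nu$ by (25), this proves (27).

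### 3.4. Series Representations

The terms of (17) and their derivatives decay factorially in $\ell$, locally uniformly in $z$. We may therefore differentiate term by term and telescope by means of (23). The identity $(tJ_\nu J_{\nu+1})'=t(J_\nu^2-J_{\nu+1}^2)$ similarly gives $p^0_\nu-p^0_{\nu+1}=J_\nu(z)J_{\nu+1}(z)$. We obtain the exact formula
$$G_V=\frac N{N_0},\qquad N=\sum_{m\ge0}w_m\,q_{n+m}\,q_{n+m+1},\qquad N_0=\sum_{m\ge0}w_m\,J_{n+m}(z)J_{n+m+1}(z)=\frac dz\,v.\tag{28}$$
The particle functions differ from the void functions only through $L_n-L_{n+2}$, whose derivative is $q_nq_{n+1}+q_{n+1}q_{n+2}$. By (27),
$$0\le G_V-G_P\le\frac{2}{N_0},\qquad0\le\ln E_P-\ln E_V\le2z.\tag{29}$$

Finally, let $\beta=\max_\ell\|A_{n+\ell}\|^2$, which is less than one and nondecreasing in $r$. By (21), $p^0_\nu\le p_\nu\le p_\nu^0/(1-\beta)$ for each order in (17). Summing and integrating, we find
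$$G_V,\quad\frac{G_P}{g_2},\quad\frac{-\ln E_V}{v},\quad\frac{-\ln E_P}{Z}\quad\text{all lie in }\Big[1,\frac1{1-\beta}\Big].\tag{30}$$

## 4. Uniform Approximation by the Hastings–McLeod Solution

In this section $z$ exceeds a large absolute constant. Put
$$X=\ln z,\qquad x_\nu=h(\nu-z).$$
We call a quantity *negligible* if it is smaller than every fixed power of $1/z$ as $z\to\infty$.

We have $\operatorname{arccosh}(1+h^2x/2)\ge0.96\,h\sqrt x$ for $0\le x\le h^{-2}$, and the integral in (26) is convex in $\nu$. Therefore
$$J_\nu(z)\le\exp\Big[-0.6\,x_\nu\sqrt{\min(x_\nu,h^{-2})}\Big]\qquad(x_\nu\ge0).\tag{31}$$
With (25), this controls the high orders. For the remaining orders we will prove that
$$q_\nu=h\,y(x_\nu)\big[1+O(h^2X^{5/2})\big]\qquad\big(\nu\in\{\tfrac12,1,\tfrac32,\ldots\},\ x_\nu\le X+1\big).\tag{32}$$

### 4.1. Barrier Functions

Let $\Delta_hf(x)=h^{-2}[f(x+h)-2f(x)+f(x-h)]$, and define
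$$\mathcal N[f]=(1-h^2f^2)\Delta_hf-xf-2f^3.$$
Note that $2\nu/z=2+h^2x_\nu$. So if $P_\nu=hf(x_\nu)$, then
$$h^3\mathcal N[f](x_\nu)=(1-P_\nu^2)(P_{\nu+1}+P_{\nu-1})-\frac{2\nu}zP_\nu.\tag{33}$$
Thus (24) is a difference scheme of mesh $h$ for the equation satisfied by $y$. Set
$$f_\pm(x)=(1\pm h^2)\,y(x\mp\delta)\pm\eta,\qquad\delta=C_0h^2X^2,\qquad\eta=y(2X).$$
We claim that, for a sufficiently large absolute constant $C_0$,
$$\mathcal N[f_+]<0<\mathcal N[f_-]\qquad(-2h^{-2}\le x\le3X).\tag{34}$$

Write $Y=y(x\mp\delta)$ and $\theta=1\pm h^2$. By (14), $y$ varies by a bounded factor over intervals of length $2h$ in this range, and
$$\Delta_hY=Y''+O(h^2X^2Y).$$
We also have $h^2f_\pm^2\le C$ and $f_\pm^2|Y''|\le CXY$. Since $Y''=(x\mp\delta)Y+2Y^3$, it follows that
$$\mathcal N[f_\pm]=\mp\theta\delta Y-2\theta(\theta^2-1)Y^3-2(f_\pm^3-\theta^3Y^3)\mp\eta x+O(h^2X^2Y).$$
For large $z$, the implied constant does not depend on $C_0$.

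The second and third terms have the same sign as the first. So does the fourth when $x\ge0$. When $x<0$, the fourth term is $O(h^2Y)$, because $\eta$ is negligible and $Y\ge c$. The first term dominates the error when $C_0$ is large, which proves (34).

### 4.2. Comparison

Fix $\nu_0\in\{\frac12,1\}$, and consider the orders $\nu_0,\nu_0+1,\ldots$. By (13),
$$h\,y(x)=1+O(h^3)\quad\text{whenever } x=-2h^{-2}+O(h).\tag{35}$$
This applies to $x_{\nu_0}\pm\delta$ and $x_{\nu_0+1}\pm\delta$.

First take $P_\nu=hf_+(x_\nu)$, and suppose that $q_\nu>P_\nu$ somewhere. For $x_\nu\ge3X$, the bounds (25) and (31) give $q_\nu<h\eta<P_\nu$. At $\nu_0$, equation (35) gives $P_{\nu_0}>1>q_{\nu_0}$. So $q_\nu/P_\nu$ attains a maximum greater than one at some $\nu>\nu_0$ with $x_\nu<3X$. There $0<P_\nu<q_\nu<1$. But (24), (33) and (34) give
$$\frac{2\nu}{z(1-q_\nu^2)}=\frac{q_{\nu+1}+q_{\nu-1}}{q_\nu}\le\frac{P_{\nu+1}+P_{\nu-1}}{P_\nu}<\frac{2\nu}{z(1-P_\nu^2)},$$
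which is a contradiction.

Now take $P_\nu=hf_-(x_\nu)$, and suppose that $P_\nu>q_\nu$ somewhere. Since $P_\nu\le0$ for $x_\nu\ge2X$, the ratio $P_\nu/q_\nu$ attains its maximum at some $\nu$ with $x_\nu<2X$. There $P_\nu>q_\nu>0$. Also $1-P_\nu^2\ge h^2$, by (35) and the monotonicity of $y$. If $\nu>\nu_0$, then
$$\frac{2\nu}{z(1-P_\nu^2)}<\frac{P_{\nu+1}+P_{\nu-1}}{P_\nu}\le\frac{q_{\nu+1}+q_{\nu-1}}{q_\nu}=\frac{2\nu}{z(1-q_\nu^2)}.$$
If $\nu=\nu_0$, we use (35) and $q_{\nu_0-1}>0$ instead:
$$\frac{2\nu}{z(1-P_\nu^2)}\le h<\frac{P_{\nu+1}}{P_\nu}\le\frac{q_{\nu+1}}{q_\nu}<\frac{2\nu}{z(1-q_\nu^2)}.$$
Both alternatives contradict $P_\nu>q_\nu$.

In summary, $hf_-(x_\nu)\le q_\nu\le hf_+(x_\nu)$ for all these orders. For $x\le X+1$, (14) gives $y(x\mp\delta)=y(x)[1+O(\delta\sqrt X)]$, and $\eta/y(x)$ is negligible. This proves (32).

## 5. Nearest-Neighbor Functions

If $T$ is bounded, so are $d$ and $r$. In that case (5) and (6) follow from (30) and $\Psi(s)\asymp1+s$. We may therefore assume that $T$ exceeds a large absolute constant. We treat $G_V$ in three ranges and then deduce the other functions.

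### 5.1. Small-$r$ Behavior

Suppose that $z\le0.45d$. Then $d$ is large and $T\asymp d$. Every order in (17) is at least $d/2-1$, so (26) and $\|A_\nu\|\le zJ_\nu(z)/2$ give $\beta\le e^{-cd}$. Also $a_s^3\ge cd$, so $\Psi(s)=1+O(e^{-cd})$ by (16). Since $d/(d+1)=1+O(\varepsilon)$ in this range, (30) proves all four formulas in (5) and (6).

From now on we assume $z>0.45d$. Then $z$ is large and $1/z=O(\varepsilon)$.

### 5.2. Intermediate Radii

Suppose that $a\ge X^{2/5}$, so that $d$ is large. By (12) and (16), $\Psi(s)-1$ is negligible. We show that the same is true of $G_V-1$.

Let $\Sigma$ be the sum of $w_m$ over those $m$ with $x_{n+m}<X^{3/4}$. There are at most $2z$ such indices. Each has $\mu_m\le1.1z$ and $(\mu_m/z)^{d-1}\le\exp[a(X^{3/4}+1)]$. Since $d^3/(24z^2)=a^3/12$, the bound (19) gives $\omega_d(\mu_m)\le e^{-a^3/20}$. Stirling's formula gives $2z^{d-1}/(d-1)!\le C\sqrt d\,N_0$. Hence
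$$\frac\Sigma{N_0}\le Cz^{3/2}\exp\Big[a(X^{3/4}+1)-\frac{a^3}{20}\Big].$$
This is negligible, because $a^2\ge X^{4/5}$ and $a^3\ge X^{6/5}$.

These indices contribute at most $\Sigma$ in absolute value to each of $N$ and $N_0$. For all other indices, the terms of both series are positive. By (25) and (31), they agree up to a uniformly negligible relative error. Thus $N/N_0-1$ is negligible, which proves the first formula of (5) in this range.

### 5.3. Crossover and Large-$r$ Behavior

Suppose now that $a<X^{2/5}$, so that $d/z=ah$ is small. Put $N_1=2z^d/(d+1)!$. We will show that
$$N=N_1\,\phi(a)\big[1+O(h^2X^{5/2})\big].\tag{36}$$

**The weights.** Let $\xi_m=h(\mu_m-z)$, the midpoint of $x_{n+m}$ and $x_{n+m+1}$. Write
$$w_m=\frac{2z^{d-1}}{(d-1)!}\,W_m,\qquad W_m=\Big(1+\frac{h^2\xi_m}2\Big)^{d-1}\omega_d(\mu_m),$$
and set $W_m=0$ for $m<0$. Then
$$W_m\le e^{a\xi_m/2}\quad(\xi_m\le0),\qquad W_m\le e^{a\xi_m}\quad(\xi_m\ge0).\tag{37}$$
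For $\mu_m\ge z/2$ and $\xi_m\le X$, Taylor's formula and the estimate following (19) give
$$\ln W_m=a\xi_m-\frac{a^3}{12}+O(\mathcal E_m),\qquad\mathcal E_m=h^2\big[(1+a)\xi_m^2+(1+a)^5\big].\tag{38}$$
Here we used $d^2/z^2=a^2h^2$, $d^5/z^4=2a^5h^2$, and $a^3|\xi|\le a\xi^2+a^5$.

**Inserting the approximation.** Consider first the terms of $N/N_1$ with $\xi_m>X$. By (25) and (31), $q_{n+m}q_{n+m+1}\le e^{-c\xi_m\sqrt X}$ for these terms, while $a<X^{2/5}$ in (37). Their sum is therefore negligible. The same is true if $q_{n+m}q_{n+m+1}$ is replaced by $h^2y(\xi_m)^2$.

For the other terms, (32) and the bound $|(\ln y)''|\le CX$ give
$$q_{n+m}q_{n+m+1}=h^2y(\xi_m)^2\big[1+O(h^2X^{5/2})\big].$$
The only term not covered by (32) is $m=0$ when $d=2$. For that term both sides are $O(1)$, whereas $N_1=z^2/3$. Since $\phi\ge c$, it suffices to prove (36) for
$$h^2\sum_mw_m\,y(\xi_m)^2=S_1+S_2,$$
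where the splitting $y^2=x_-/2+R$ gives
$$S_1=\frac1z\sum_{m\ge0}w_m(z-\mu_m)_+,\qquad S_2=N_1\,\frac{d+1}d\,2a^2h\sum_{m\in\mathbb Z}W_mR(\xi_m).$$

**The sum $S_1$.** The function $zS_1$ is piecewise linear in $z$, with nodes at the points $\mu_m$. Summing (18) twice shows that at these nodes it equals
$$\Pi(z)=\frac{2z^{d+1}}{(d+1)!}\,\omega_{d+2}(z).$$
This is a polynomial of degree $d+1$ with all its zeros in $[-d/2,d/2]$. Within unit distance of $z$, we therefore have $\Pi''=O(d^2/z^2)\,\Pi(z)$. Linear interpolation and the estimate following (19) give
$$S_1=N_1e^{-a^3/12}\big[1+O(h^2(1+a)^5)\big].\tag{39}$$

**The sum $S_2$.** Put $f(\xi)=e^{a\xi-a^3/12}R(\xi)$. We make three replacements in $S_2/N_1$.

First we replace $W_mR(\xi_m)$ by $f(\xi_m)$. For $\xi_m\le0$, (37) and (38) give
$$|W_m-e^{a\xi_m-a^3/12}|\le C\mathcal E_me^{a\xi_m/2}.$$
This also holds when $\mu_m<z/2$, because then $\mathcal E_m\ge1$. Since $|R|\le C(1+|\xi|)^{-2}$, these terms produce an error $O(h^2a(1+a)^5)=O(h^2X^{12/5})$. For $0<\xi_m\le X$, the terms are positive, their total is $O(\phi(a))$, and (38) gives a relative error $O(h^2X^{12/5})$. The remaining terms are negligible.

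Next we replace $h\sum f(\xi_m)$ by $\int f$. The difference is at most $h^2$ times the total variation of $f'$. On $\xi<0$ we have $|f''|\le C(1+a)^2e^{a\xi}$, and the jump of $f'$ at the origin is at most $1/2$. On $(0,X)$ we have $|f''|\le CXf$, and the contribution of $\xi>X$ is negligible. After multiplication by $a^2$, the error is
$$O\big(h^2[a(1+a)^2+X\phi(a)]\big).$$

Finally we drop the factor $(d+1)/d$. We have $a^2\int|f|\le C\min(a,1)\phi(a)$, by the decay of $R$ when $a\le1$ and by (15) when $a\ge1$. Since $a/d=h^2/2$, this step costs $O(h^2\phi(a))$.

Together with (39) and (15), these estimates prove (36).

Now $N_1/N_0=s$. By (12) and (16), $\phi(a)=\phi(a_s)[1+O(1/T)]$. Also, (12) gives $h^2X^{5/2}\le CX^{29/10}/T\le C\varepsilon$. Hence
$$G_V=s\,\phi(a_s)\,[1+O(\varepsilon)]=\Psi(s)\,[1+O(\varepsilon)].$$
The first formula of (5) is now proved for all $d\ge2$ and $r>0$.

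### 5.4. Exclusion Probabilities and Particle Functions

By (11),
$$\frac{-\ln E_V(r)}v=d\int_0^1G_V(tr)\,t^{d-1}\,dt.$$
The error parameter at radius $tr$ is bounded, and it is at most $t^{-2/3}\varepsilon$. Since $\Psi$ is increasing,
$$G_V(tr)=\Psi(ts)+O\big(t^{-2/3}\varepsilon\,\Psi(s)\big).$$
Moreover, (16) gives
$$|\Psi(ts)-t\Psi(s)|=ts\,\big|\phi(t^{-2/3}a_s)-\phi(a_s)\big|\le C\min(a_s,1)\,t^{-2/3}\ln(1/t)\,\Psi(s).$$
Against the weight $d\,t^{d-1}$, the function $t^{-2/3}$ has integral $O(1)$ and $t^{-2/3}\ln(1/t)$ has integral $O(1/d)$. Using (12), we conclude that
$$\frac{-\ln E_V(r)}v=\Psi(s)\Big[\frac d{d+1}+O(\varepsilon)\Big].$$
This is the first formula of (6).

It remains to treat the particle functions for $z>0.45d$. Since $0.45e>1.2$, Stirling's formula gives
$$v\ge\frac cd\Big(\frac{ez}d\Big)^d\ge c\,\frac{1.2^{\,d}}{d^3}\,z^2\ge cz^2.$$
By (10), both $g_2$ and $Z/v$ equal $1+O(z^{-2})$. By (29) and (30), both $G_P/G_V$ and $\ln E_P/\ln E_V$ equal $1+O(1/z)$. This completes the proof of (5) and (6).

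### 5.5. Accuracy of the Poisson Bounds

We now prove (9). Let $r=bD$ with $0<b<e/2$ fixed, and put $k=d/2$. Then $z/k\to\zeta=2b/e<1$. By (26), the Hilbert–Schmidt norms of all the operators in (17) are exponentially small for large $d$.

For $0\le\lambda\le1/2$, we have $\lambda^2/2\le-\ln(1-\lambda)-\lambda\le\lambda^2$. Testing $A_\nu$ on the indicator of $[1-1/z,1]$ gives $\|A_\nu\|\ge J_\nu(z-2)/2$. Therefore
$$\tfrac1{32}J_\nu(z-2)^4\le L_\nu-\operatorname{tr}A_\nu^2\le[zJ_\nu(z)]^4.\tag{40}$$

Put $t=1+\ell/k$. Debye's expansion [19, §10.19(ii)] shows that, uniformly for bounded $t$,
$$k^{-1}\ln J_{n+\ell}(z)=-t\operatorname{arccosh}(t/\zeta)+\sqrt{t^2-\zeta^2}+o(1).$$
The same holds with $z-2$ in place of $z$. By Stirling's formula and (40), the term of index $\ell$ in $-\ln E_V-v$ is $\exp\{k[I(t)+o(1)]\}$, where
$$I(t)=(t+1)\ln(t+1)-(t-1)\ln(t-1)-2\ln2-4t\operatorname{arccosh}(t/\zeta)+4\sqrt{t^2-\zeta^2}.$$
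Large $t$ can be discarded, by (26) and $M_d(\ell)\le2^{\ell+d}$. The first limit in (9) is therefore $\frac12\max_{t\ge1}I(t)$.

The derivative
$$I'(t)=\ln\frac{t+1}{t-1}-4\operatorname{arccosh}(t/\zeta)$$
decreases from $+\infty$ to $-\infty$, so the maximum is unique and interior. At the maximum, put $\alpha=\operatorname{arccosh}(t/\zeta)$ and $\tau=\tanh\alpha$. Then
$$t=\coth2\alpha=\frac{1+\tau^2}{2\tau},\qquad\zeta=t\sqrt{1-\tau^2},\qquad I(t)=\ln\frac{t^2-1}4+4t\tau=2\Big[1+\tau^2-\ln\frac{4\tau}{1-\tau^2}\Big].$$
This proves (9) for $E_V$. Changing the term $\ell=0$ does not affect an interior maximum, so the same limit holds for $E_P$.

Both $b$ and the right side of (9) decrease strictly with $\tau$. The latter vanishes when $4\tau=(1-\tau^2)e^{1+\tau^2}$, that is, at $\tau=0.6162\ldots$, where $b=b_*=1.198\ldots$. Thus $-\ln E_V-v$ and $-\ln E_P-Z$ tend to zero for $b<b_*$, and to infinity for $b_*<b<e/2$. Both differences are nondecreasing in $r$, because the eigenvalues of each $A_\nu^2$ are. They therefore tend to infinity for every $b>b_*$.

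## 6. Conclusions and Discussion

We have determined the leading behavior of $G_V$, $G_P$, $\ln E_V$ and $\ln E_P$ for the Fermi-sphere point process whenever $d\ge2$ and at least one of $d$ and $Kr$ is large. In high dimensions, the Poisson description of a spherical cavity fails in two stages. The probability itself separates from its Poisson value at $r=b_*D$, which is of order $\sqrt d$. Its logarithm remains Poissonian to leading order for all $r=o(d)$, and then follows (8).

Reference [1] compared large cavities with those of a Poisson process in dimension $d+1$ and suggested that the agreement improves with $d$. The slope $\sigma_d$ is exactly $K/(d+1)$ times the slope given by that comparison, as can already be read from the constant in [4]. This factor is close to one for $d=2,3,4$, but it decays like $d^{-1/2}$. Dimension $d+1$ does enter exactly in another way: the weights in (28) are the multiplicities of spherical harmonics in $\mathbb R^{d+1}$.

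Our argument uses the rotational symmetry of both the cavity and the Fermi sea, and it treats only a completely filled Fermi sphere. It leaves open the corresponding uniform laws for other cavities and for the Fermi-shells processes of [1]. We have not tried to optimize the logarithmic factor in $\varepsilon$.

## Appendix A. On the Properties of the Crossover Function

Let $Q_j(a)=\int e^{ax}y^j\,dx$ and $\Phi(a)=2\sqrt{\pi a}\,e^{-a^3/12}Q_2(a)$. Then $\Psi(s)=\Phi(a_s)$ and $\phi(a)=a^{3/2}\Phi(a)/\sqrt\pi$. We use the known integral (see, e.g., [20])
$$\int e^{ax}\operatorname{Ai}(x)^2\,dx=\frac{e^{a^3/12}}{2\sqrt{\pi a}}.$$
As $a\to\infty$, any fixed half-line $x\le x_0$ contributes at most a constant times $e^{ax_0}$ to this integral and to $Q_2$. Since $y\sim\operatorname{Ai}$ at $+\infty$, it follows that $\Phi(a)\to1$.

The Painlevé equation gives $(y^2)'''=4x(y^2)'+2y^2+6(y^4)'$. Multiplying by $e^{ax}$ and integrating by parts, we find $4aQ_2'=(a^3-2)Q_2-6aQ_4$. Equivalently,
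$$\Phi'(a)=-3\sqrt{\pi a}\,e^{-a^3/12}Q_4(a)<0.$$
Hence $\Psi$ is strictly increasing and exceeds one.

For $x\ge0$ we have $y^4\le C\exp(-\frac83x^{3/2})$, and the maximum of $ax-\frac83x^{3/2}$ is $a^3/48$. So $Q_4(a)\le Ce^{a^3/40}$ for $a\ge1$. In this range, $|\Phi'|$ and $\Phi-1$ are therefore both $O(e^{-a^3/20})$. This proves (16) for $a\ge1$.

For $a\le1$, the decay of $R$ gives $\int e^{ax}|R|\,dx\le C$ and $\int|x|e^{ax}|R|\,dx\le C/a$. By (15), $\phi(a)=1+O(a^2)$ and $\phi'(a)=O(a)$. Since $\phi$ is positive and continuous, (16) follows for $a\le1$. So does $\Psi(s)\sim s$ as $s\to\infty$.
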